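# The Size of Observed Structure For Dynamic Graphs with Unobserved Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to a constant factor, how many bits are needed to describe the dynamic causal graph that remains when some variables are unobserved. Suppose the full graph has variables $W$, lags at most $\ell$, and no contemporaneous directed edges, and that $m$ variables are observed. The observed graph has order $m^2$ lag sets, which may be infinite. We show that $\Theta(m|W|\ell)$ bits are necessary in the worst case, and sufficient, to describe all of them exactly. The description can be computed from the full graph in expected time polynomial in $|W|\ell$, and decoded in polynomial time.

## 1. Background and Terminology

**1.1. Introduction.** Hiding variables can turn a finite dynamic graph into an infinite object. Suppose that $A\to R\to B$, that every edge has lag one, and that $R$ lies on unobserved cycles of lengths 3 and 5. Then $A$ influences $B$ at lags $2,5,7,8,10,11,12,\dots$

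Davis, Kummerfeld, Danks and Plis [4] record such lags in a *compressed graph*. Their main theorem says that removing unobserved variables one at a time gives the same compressed graph as removing them together. This is an identity between possibly infinite sets, and it comes with no finite representation or running time. We strengthen it by supplying both, with a representation whose size is optimal up to a constant factor.

Gerhardus et al. [6] give an algorithm for the related projection onto a finite time window. The closest bounds for entire lag sets come from automata theory, since a directed lag set is a one-letter regular language. Put $N=|W|\ell$. Chrobak's normal form [3, 9] describes one such set in $O(N^2)$ bits. The counting bound of Pomerance, Robson and Shallit [8] (see also [5]) gives $O(N\log N)$ bits, and hence $O(m^2N\log N)$ for all pairs of $m$ observed variables. Alternatively, one can keep the full graph, in $O(|W|N)$ bits.

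We prove that $O(mN)$ bits describe all directed and bi-directed lag sets together, and that $mN$ bits are necessary. For $\ell=1$ and $m\approx\sqrt N$, the size is therefore $\Theta(N^{3/2})$, while both earlier bounds are at least quadratic. A single lag set can carry a number of bits linear in $N$, so the gain has to come from encoding the sets jointly.

**1.2. Assumptions.** Directed edges have positive lag. In the full graph, every lag has absolute value at most $\ell$, and we say that the graph has *order at most $\ell$*. Bi-directed edges are allowed. The causally sufficient graphs of Markov order one in [4] are the case $\ell=1$ without bi-directed edges. All results are purely graphical.

**1.3. Mathematical Notation.** A compressed graph $\mathcal G_W$ assigns to each ordered pair of nodes two sets, $d_{XY}\subseteq\{1,2,\dots\}$ and $b_{XY}\subseteq\mathbb Z$, with $b_{YX}=-b_{XY}$. A lag $j\in d_{XY}$ stands for $X^{t-j}\to Y^t$, and a lag $j\in b_{XY}$ stands for $X^{t-j}\leftrightarrow Y^t$. As in [4], $S\oplus T$ is the set of sums, $S\ominus T$ is the set of differences, and $\langle S\rangle$ is the set of finite sums from $S$, including $0$.

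In a digraph, $\Lambda(u,v)$ denotes the set of lengths of walks from $u$ to $v$. Cycles are simple, and $0\in\mathbb N$. A *list* for $S\subseteq\mathbb Z$ expresses $S$ as a finite union of progressions $y+p\mathbb N$. The *step* $p$ may be any integer, including $0$. Numbers in lists are written in unary.

**1.4. Formal Statement of the Representation Problem.** Let $I\subsetneq W$ be the set of removed nodes. Put $m=|W\setminus I|$ and $N=|W|\ell$, and let $Mar(\mathcal G_W,I)$ be the observed graph, defined below. We seek a short binary word from which a decoder, knowing only $m$ and $N$, recovers every lag set of $Mar(\mathcal G_W,I)$ exactly.

## 2. Simultaneous Removal

A walk in $\mathcal G_W$ follows directed edges with a chosen lag on each, and its lag is their sum. An *$I$-walk* has at least one edge and has all its intermediate nodes in $I$. An *$I$-arm* is a walk, possibly without edges, in which every node except the last lies in $I$.

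An *$I$-trek* from $X$ to $Y$ consists of a first arm from some $H_1$ to $X$, a second arm from some $H_2$ to $Y$, and a root. The root is either a bi-directed edge of lag $\epsilon\in b_{H_1H_2}$, or a node $H_1=H_2\in I$, in which case $\epsilon=0$. The lag of the trek is $\epsilon$, plus the lag of the second arm, minus the lag of the first.

The graph $Mar(\mathcal G_W,I)$ has nodes $W\setminus I$. Its sets $d^I_{AB}$ and $b^I_{AB}$ consist of the lags of the $I$-walks and the $I$-treks from $A$ to $B$, respectively. This is the simultaneous removal of [4], stated in terms of walks.

We first express both kinds of lag set in one ordinary digraph. The treatment of bi-directed edges is a graphical version of the state-space formula for lagged covariances [1].

**Lemma 2.1.** *In time polynomial in $N$ one can determine all pairs with $0\in b^I_{AB}$, and construct a digraph on $N+2m$ vertices, including vertices $A^d,A^b,(A,0)$ for each $A\notin I$, such that*
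$$d^I_{AB}=\Lambda\big(A^d,(B,0)\big),\qquad b^I_{AB}\cap[1,\infty)=\Lambda\big(A^b,(B,0)\big).$$

*Proof.* Besides the vertices $A^d$ and $A^b$, take the vertices $(Y,j)$ for $Y\in W$ and $0\le j<\ell$. The edges are:

- $(Y,j)\to(Y,j-1)$ for $j\ge1$;
- $(X,0)\to(Y,j-1)$ for $X\in I$ and $j\in d_{XY}$;
- $A^d\to(Y,j-1)$ for $j\in d_{AY}$;
- $A^b\to(Y,j-1)$ whenever an $I$-trek from $A$ to $Y$ has lag $j\in[1,\ell]$.

The first identity is immediate. A walk from $A^b$ to $(B,0)$ extends the second arm of a trek, so its length lies in $b^I_{AB}$. Conversely, take a trek of positive lag and place $A$ at time $0$. Its second arm starts at time at most $\ell$. The first node of that arm with positive time therefore has time at most $\ell$. Cutting the arm there gives the required walk.

It remains to find the treks with lag in $[-\ell,\ell]$, between arbitrary nodes. Unless such a trek is a bare root, we can delete the last edge of an arm and stay in this range. If the lag is nonnegative, shorten the second arm when it has an edge. When it has none, shorten the first arm, which raises the lag to at most $\epsilon$. Negative lags are symmetric. A search from the roots over triples $(X,Y,j)$ with $|j|\le\ell$ thus finds all the required lags. $\square$

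The next lemma is a standard form of Chrobak's theorem [3, 9].

**Lemma 2.2.** *Consider a digraph with $n$ vertices and integer edge lengths in $[0,L]$, where $L\ge1$. Each $\Lambda(a,b)$ has a list with steps in $[0,nL]$ and starting points at most $2(nL)^2$. The list can be computed in time polynomial in $nL$.*

*Proof.* List the lengths up to $nL$ individually. A longer walk meets a cycle of positive length, so it visits a vertex $v$ whose least positive closed-walk length $s$ is at most $nL$.

For each such $v$ and each attainable residue modulo $s$, let $y$ be the least length in that class of a walk from $a$ to $b$ through $v$. Include $y+s\mathbb N$ in the list. The number $y$ is a shortest-path distance among $2ns$ states, which record the vertex, the residue, and whether $v$ has been visited. Hence $y\le 2nsL$. $\square$

Since $b^I_{BA}=-b^I_{AB}$, the two lemmas have the following consequence. With $T=18N^2$, every observed lag set agrees with a periodic set above $T$, and with a periodic set below $-T$.

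## 3. Single Variable Updates

**3.1. The Update Equations.** Let $X\notin I$ and $I'=I\cup\{X\}$. For $A\notin I'$ put $e_A=\langle d^I_{XX}\rangle\oplus d^I_{XA}$. For all $A,B\notin I'$, including $A=B$,
$$
\begin{aligned}
d^{I'}_{AB}&=d^I_{AB}\cup(d^I_{AX}\oplus e_B),\\
b^{I'}_{AB}&=b^I_{AB}\cup(b^I_{AX}\oplus e_B)\cup(b^I_{XB}\ominus e_A)\cup\big((\{0\}\cup b^I_{XX})\oplus e_B\ominus e_A\big).
\end{aligned}\tag{3.1}
$$
These are the equations of [4], in the form used in Section 5 of that paper. We recall why they hold.

Splitting at the visits to $X$ shows that $e_A$ is the set of lags of $I'$-walks from $X$ to $A$. This gives the first equation. An $I'$-trek rooted at the node $X$ contributes an element of $e_B\ominus e_A$. In any other $I'$-trek, cut each arm that visits $X$ at its first such visit. What remains is an $I$-trek from $A$ or $X$ to $B$ or $X$, and the four possibilities give the remaining terms. Concatenation gives the reverse inclusions.

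The case $I=\emptyset$ shows that the right sides describe the operation $Mar(\cdot,\{X\})$. So (3.1) is the equivalence theorem of [4].

**3.2. The Sequential Algorithm on Lists.**

**Lemma 3.1.** *Suppose the lag sets of $Mar(\mathcal G_W,I)$ are given by lists whose steps have absolute value at most $P$, where $P\ge N$. From these lists and $N$ one can compute lists for $Mar(\mathcal G_W,I')$, in time polynomial in $P$ and the input size. The new lists satisfy the same step bound, and their size is bounded by a fixed polynomial in $P$.*

*Proof.* We evaluate (3.1). Unions and negations are immediate. If $p>0$ and $p'\ge0$, then
$$(y+p\mathbb N)\oplus(y'+p'\mathbb N)=\bigcup_{0\le j<p}(y+y'+jp'+p\mathbb N).$$
Nonpositive steps are handled symmetrically, and two zero steps give a single point. Steps of opposite signs give $y+y'+\gcd(p,p')\mathbb Z$, which is a union of two progressions.

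If $d^I_{XX}$ is nonempty, its least element $s$ is the lag of a cycle, so $s\le N$. The set $\langle d^I_{XX}\rangle$ is then a union of progressions of step $s$. Their starting points are shortest-path distances on $\mathbb Z/s\mathbb Z$, where the edge lengths are the least elements of $d^I_{XX}$ in each class [7].

Finally we shorten each resulting list. Extend its increasing progressions to full residue classes. Their union is periodic and eventually agrees with the lag set, so it agrees with the lag set everywhere above $T$. Keep one progression for each distinct class, starting just above $T$. Do the same below $-T$, and list the elements of $[-T,T]$ individually. This leaves $O(T+P^2)$ progressions, with entries of size $O(T+P)$. $\square$

## 4. The Encoding Algorithm

In this section and in Sections 5.1 and 5.2, we work with an arbitrary digraph $D$ on $N\ge2$ vertices, of which $m\ge1$ are *terminals*. We will describe all the sets $\Lambda(a,b)$ between terminals in $O(mN)$ bits.

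A walk through many distinct vertices is likely to meet a small random sample, and can be split there. This sampling idea is due to Ullman and Yannakakis [10]. The difficulty lies in long walks through few vertices. If most returns of such a walk to a vertex can be traded for repetitions of one closed walk, then rounded lengths are enough to reconstruct its total length. Otherwise the walk meets that vertex in many residue classes, and a small fraction of those classes is enough.

**4.1. Cycles and Scales.** Repeatedly choose a shortest cycle disjoint from those already chosen, until none remains. Call the chosen cycles $Z_i$, let $s_i$ be their lengths, and fix a vertex $z_i$ on each. Then $\sum_i s_i\le N$.

For a vertex $v$ on a cycle, fix a shortest cycle through $v$, of length $g_v$. Let $Z_{i(v)}$ be the first chosen cycle that it meets, so that $s_{i(v)}\le g_v$. Put
$$c_v=g_v+\lceil g_v/s_{i(v)}\rceil\, s_{i(v)}.$$
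Then $c_v\in\Lambda(v,v)$ and $2g_v\le c_v\le3g_v$.

Let $\mu=\lceil N/m\rceil$, and let $K_0$ be a sufficiently large absolute constant that is a power of two. The *scales* are the numbers $x=K\mu$ for $K=K_0,2K_0,4K_0,\dots$ Let $x_*$ be the first scale that is at least $N^2$, and stop at the first scale that is at least $18Nx_*$. There are $O(\log N)$ scales, each of size $O(N^3)$. At scale $x=K\mu$ put
$$\sigma=\lceil K^{3/4}\rceil\mu,\qquad \lambda=\lceil K^{1/24}\rceil .$$
A vertex is *short* at this scale if it lies on a cycle and $g_v\le2\lambda\mu$. For a short vertex put $y_v=x/c_v$. Then $y_v\ge K/(6\lambda)\ge K^{1/2}$.

**4.2. Stations and Tables.** The word describes a digraph with nonnegative integer edge lengths, called the *skeleton*. Its vertices are *stations*. Each station stands for a vertex of $D$, whose name need not be recorded, and several stations may stand for the same vertex. An edge from a station for $u$ to a station for $v$ always has its length in $\Lambda(u,v)$. Consequently the skeleton never produces a false length.

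*Tables.* Consider stations for $u$ and $v$, and a positive $c\in\Lambda(u,u)\cup\Lambda(v,v)$. At scale $x$, a *table modulo $c$ with tolerance $\theta$* has one entry for each residue $\rho$ in a set $R\subseteq\{0,\dots,c-1\}$ known to the decoder. The table is *full* if $R$ contains every residue.

Put $e=1+\lfloor\theta/c\rfloor$. If the least element of $\Lambda(u,v)$ in class $\rho$ is $\rho+qc\le2x$, the entry records $\lceil q/e\rceil$ and creates an edge of length $\rho+ce\lceil q/e\rceil$. Otherwise the entry is blank. An entry takes $O(\log(2+x/\max(\theta,c)))$ bits. If $t\in\Lambda(u,v)$, $t\le 2x$ and $t\bmod c\in R$, the table provides an edge of length $t'$ with
$$t'\equiv t\pmod c,\qquad t'\le t+\theta.\tag{4.1}$$

*Links.* A *link* goes from a station with a loop of length $c$ to a station for $z_i$. It is a table modulo $c$ on the following set $R$. Traverse each orbit of $\rho\mapsto\rho+s_i$ from its least residue, keeping that residue and every $(1+\lfloor\sigma/s_i\rfloor)$-th one after it. Every residue enters $R$ after adding a multiple of $s_i$ in $[0,\sigma]$, and
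$$|R|\le\gcd(c,s_i)+\frac{cs_i}{\sigma}\le\frac{2cs_i}{\min(\sigma,\operatorname{lcm}(c,s_i))}.\tag{4.2}$$

*Subsets.* For any integer $J\ge1$, a $k$-element subset of a known ordered set of size $Q$ can be written in
$$O(1+Q/J+k\log(2J))\tag{4.3}$$
bits. Divide the ordered set into runs of length $J$, and write the positions within each run followed by a separator.

*Sparse tables.* Let $v$ be short with $c_v>\sqrt{y_v}$, and put $L=\lceil\sqrt{y_v}/4\rceil$. Call $t\le x$ *deep* in $\Lambda(a,v)$ if it has $L$ decompositions $t=\alpha+\gamma$ with $\alpha\in\Lambda(a,v)$, $\gamma\in\Lambda(v,v)$, and the numbers $\alpha$ distinct modulo $c_v$.

**Lemma 4.1.** *Suppose a station for $v$ has a loop of length $c_v$. Using $O(c_vy_v^{-1/6}\log y_v)$ bits, one can add edges to it from a station for $a$, and further loops at it, so that every deep length is realized between the two stations. This takes expected polynomial time.*

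*Proof.* Select each residue modulo $c_v$ independently with probability $L^{-1/3}$. For each selected class that meets $\Lambda(a,v)\cap[0,x]$, add its least element as an edge. Independently, do the same for $\Lambda(v,v)$, adding loops.

A deep $t$ is realized if, for one of its decompositions, the classes of both $\alpha$ and $\gamma$ are selected. These $L$ events are independent. They all fail with probability at most $\exp(-L^{1/3})\le L^{-1/3}$. In each class, add the least deep length as an edge if it is not yet realized. The loop of length $c_v$ realizes the larger ones.

The expected number of added edges is at most $3c_vL^{-1/3}$. Repeat until it is at most twice that number. Since $L\le c_v$, applying (4.3) with $J=\lceil y_vL\rceil$ gives the bound. $\square$

We call these edges a *sparse table*. Reversing all directions defines sparse tables out of a station.

**4.3. Constructing the Skeleton.** Stations are created by independent coin tosses. The probabilities below are at most one when $K_0$ is large. Whenever a table or link into a cycle station is prescribed, we also build its mirror image, with all directions reversed.

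1. Create a *main station* for every terminal, and for every other vertex with probability $1/\mu$.

2. Create a *cycle station* $i$ for each $z_i$, with a loop of length $s_i$.

Perform steps 3–5 at each scale with $K>K_0$.

3. Whenever $\operatorname{lcm}(s_j,s_i)>\sigma$, add a link of tolerance $\sigma$ from cycle station $j$ to cycle station $i$.

4. For each short $v$ and each $h\in\{1,2,4,\dots\}$ with $hc_v\le84\sigma$, create a *rounded station* with probability $\lambda h/x$.
   - Give it a loop of length $c_v$.
   - Give it full tables modulo $c_v$, of tolerance $hc_v/12$, from and to every main station.
   - Link it to each cycle station $i$ with $\operatorname{lcm}(c_v,s_i)>hc_v/6$. The tolerance is $hc_v/12$ if this least common multiple exceeds $\sigma$, and is $\sigma$ otherwise.

5. For each short $v$, consider the following *exact stations*. Create each with probability $\lambda h/x$, and give it a loop of length $c_v$.
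   - For the first kind, $h$ is the least power of two that is at least $\sqrt{y_v}$. The station has full tables modulo $c_v$, of tolerance $0$, from and to every main station.
   - The second kind is considered only if $c_v>\sqrt{y_v}$. Here $h$ is the least power of two that is at least $3y_v$. The station has sparse tables from and to every main station.

   From each exact station to each cycle station $i$, add a table modulo $s_i$ of tolerance $\sigma$, including each residue with probability $1/h$. These choices are made as follows, by the method of [2]. Index the triples (station, $i$, residue) by strings of $O(\log N)$ bits. Apply one random affine map over $\mathbb F_2$, and include a triple when the first $\log_2h$ bits of its image vanish. Given the stations, the choices are pairwise independent. The map is recorded in $O(\log^2N)$ bits.

For the last step we define requests. A *plain request* is a triple $(a,b,t)$, where $a,b$ are vertices of $D$ and $t\in\Lambda(a,b)$ is at most the last scale. A *cycle request* is a triple $(a,i,t)$ such that $t$ is least in its class modulo $s_i$ within $\Lambda(a,z_i)$, or the mirror image of such a triple. In a cycle request $t<N^2$, since a shortest walk repeats no pair (vertex, residue). The scale of a request is the first scale that is at least $t$.

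A request is *active* if $a$, and $b$ when present, have main stations. An active plain request is *served* if the skeleton has a walk of length $t$ between these stations. An active cycle request is served if the skeleton has a walk from $a$ to cycle station $i$ of length
$$t'\equiv t\pmod{s_i},\qquad t'\le t+3\sigma,$$
where $\sigma$ is taken at the scale of the request.

6. Examine the active requests in order of increasing $t$. Declare each one that is not yet served to be an *exception*, and serve it. For a plain request, add an edge of length $t$. For a cycle request, add one table entry modulo $s_i$ of tolerance $\sigma$.

The word records the number of main stations, the lengths $s_i$, the parameters of the other stations, the affine maps, the tables, and the exceptions. The terminals are the first $m$ main stations. The skeleton has polynomial size and polynomially bounded lengths, and it can be rebuilt from the word in polynomial time.

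## 5. Optimal Representation of Sequential and Simultaneous Removal

**Theorem 5.1.** *There is an absolute constant $C$ with the following property. Let $\mathcal G_W$ have positive directed lags and order at most $\ell$. Let $I\subsetneq W$, $m=|W\setminus I|$ and $N=|W|\ell$.*

*(a) Removing the nodes of $I$ one at a time, in any order, by the algorithm of Lemma 3.1 gives lists for all lag sets of $Mar(\mathcal G_W,I)$, in time polynomial in $N$.*

*(b) The entire graph $Mar(\mathcal G_W,I)$ is described exactly by a word of at most $CmN$ bits. Such a word can be computed from $\mathcal G_W$ and $I$ in expected time polynomial in $N$. From the word, $m$ and $N$ alone, one can recover lists for all lag sets, and resume sequential removal on those lists, in time polynomial in $N$.*

*(c) For all $W$, $I$ and $\ell$, at least $2^{mN}$ different graphs arise as $Mar(\mathcal G_W,I)$, even when $\mathcal G_W$ has no bi-directed edges.*

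*In particular, the number of possible observed graphs is $2^{\Theta(m|W|\ell)}$, uniformly in all three parameters.*

Most of the work is in part (b). We first show that the skeleton is exact and has few exceptions, and then count its bits.

**5.1. Proof of Exactness and the Bound on Exceptions.** Consider a walk of length $t$ in $D$ that visits $v$ exactly $\nu_v+1\ge2$ times. The $\nu_v$ portions between consecutive visits are its *returns* to $v$. Each has length at least $g_v$.

Repeatedly delete a nonempty block of consecutive remaining returns whose total length is divisible by $c_v$, until no such block exists. Let $w_v$ be the total length deleted, and let $\kappa_v$ be the number of returns left. The $\kappa_v+1$ partial sums of their lengths, including $0$, are distinct modulo $c_v$. In particular $\kappa_v<c_v$. This reduction is defined separately for each $v$, always starting from the original walk.

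**Lemma 5.2.** *Suppose the walk goes from $u$ to $u'$ and $w_v>0$. With $j=i(v)$, we can write $t=t_1+w+t_2$, where $t_1\in\Lambda(u,z_j)$, $t_2\in\Lambda(z_j,u')$, and $w\ge w_v/2-s_j$ is a nonnegative multiple of $s_j$.*

*Proof.* Write $w_v=qc_v$. Replace the deleted returns by $q$ turns of the fixed shortest cycle through $v$, together with $q\lceil g_v/s_j\rceil$ consecutive turns of $Z_j$ where the two cycles meet. The turns of $Z_j$ have total length at least $w_v/2$. They visit $z_j$, and all but $s_j$ of their length consists of full turns starting at $z_j$. $\square$

**Lemma 5.3.** *For every outcome of the random choices, the skeleton and $D$ have the same walk lengths between terminals.*

*Proof.* The skeleton has no false lengths, and step 6 supplies every true length up to $18Nx_*$. A longer walk between terminals has a vertex with $\nu_v\ge18x_*$. Since $\kappa_v<3N$, we have $w_v\ge15x_*$, so Lemma 5.2 gives $w\ge6x_*$.

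Every cycle request has scale at most $x_*$, and $\sigma\le x$ at each scale. The skeleton therefore has walks into and out of cycle station $j$ whose lengths are congruent to $t_1$ and $t_2$ modulo $s_j$, and are at most $t_1+3x_*$ and $t_2+3x_*$. Loops at $j$ bring the total to exactly $t$. $\square$

The next lemma explains how links are used.

**Lemma 5.4.** *Let $(a,i,t)$ be an active cycle request, and let $p$ be a station for $v$ with a loop of length $c$. Suppose $t=\alpha+w+\beta$, where $\alpha\in\Lambda(a,v)$, $\beta\in\Lambda(v,z_i)$, and $w\ge0$ is a multiple of $c$. Then $w<\operatorname{lcm}(c,s_i)$.*

*Suppose also that the skeleton has a walk from $a$ to $p$ whose length is congruent to $\alpha$ modulo $c$ and at most $\alpha+\theta_1$. Suppose it has a link from $p$ to $i$ of tolerance $\theta_2$, at the scale of the request. Then the request is served in each of the following situations:*

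*(i) $\theta_1+\theta_2\le w$;*

*(ii) $\theta_1\le w$, $\theta_2=\sigma$, and $\operatorname{lcm}(c,s_i)\le\sigma$.*

*Proof.* Put $f=\operatorname{lcm}(c,s_i)$. If $w\ge f$, then $t-f\in\Lambda(a,z_i)$, which contradicts the minimality of $t$.

Choose a multiple $q\in[0,\sigma]$ of $s_i$ such that the residue of $\beta+q$ is included in the link. We have $\beta+q\in\Lambda(v,z_i)$ and $\beta+q\le2x$. By (4.1), the skeleton has a walk from $a$ through $p$ to $i$ whose length is congruent to $t+q$ modulo $c$ and is at most $t+q-w+\theta_1+\theta_2$.

In (i), add loops at $p$ to reach length $t+q$. In (ii), add loops to reach length $t+q+f\lceil\sigma/f\rceil$. In either situation the length is congruent to $t$ modulo $s_i$ and is at most $t+3\sigma$. $\square$

**Lemma 5.5.** *Fix a request at a scale with $K>K_0$, and condition on its being active. The probability that it becomes an exception is at most $e^{-\lambda/16}$ for a plain request, and at most $128/\lambda$ for a cycle request.*

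*Proof.* By symmetry we may ignore mirrored requests. Fix a walk realizing the request, independently of the random choices. Its length satisfies $x/2<t\le x$. When the request is examined, all active requests of smaller length have been served. Four cases follow.

*Case 1: the walk has at least $\lambda\mu$ distinct vertices other than its ends.* Except with probability $e^{-\lambda}$, one of them has a main station. Split the walk there. The first part is a shorter plain request. The second part is either a shorter plain request, or lies in the class of a shorter cycle request. Concatenating the walks that serve them serves our request.

In the remaining cases the walk has at most $2\lambda\mu$ distinct vertices. Every repeated vertex is therefore short, and
$$\sum_v\nu_v\ge x/2-2\lambda\mu\ge x/4,\qquad \nu_v\le x/g_v\le3y_v .\tag{5.1}$$

*Case 2: some $w_v$ is at least $14\sigma$.* Apply Lemma 5.2. Since $s_j\le2\lambda\mu\le\sigma$, we get $w\ge6\sigma$. The shorter cycle requests provide a walk from $a$ to cycle station $j$ of length congruent to $t_1$ modulo $s_j$ and at most $t_1+3\sigma$.

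For a plain request, the same holds for $t_2$, and loops at $j$ complete the length $t$. For a cycle request, Lemma 5.4 gives $\operatorname{lcm}(s_j,s_i)>\sigma$. The link of step 3 thus exists, and Lemma 5.4(i) applies with $\theta_1=3\sigma$ and $\theta_2=\sigma$. So no exception occurs in this case.

From now on every $w_v$ is less than $14\sigma$. Call a repeated vertex *winding* if $\kappa_v\le\nu_v/2$, and *drifting* otherwise. By (5.1), one of the two kinds accounts for at least $x/8$ returns.

*Case 3: the winding vertices account for at least $x/8$ returns.* For each winding $v$, take the power of two $h_v$ with $h_v\le\nu_v<2h_v$. Then
$$h_vc_v/6\le\nu_vg_v/2\le w_v<14\sigma,$$
so the pair $(v,h_v)$ is considered in step 4. The probability that none of these rounded stations is created is at most $\exp(-\lambda\sum h_v/x)\le e^{-\lambda/16}$.

Suppose one is created. Split the reduced walk at $v$, writing $t=\alpha+w_v+\beta$. For a plain request, the tolerances of the two full tables sum to $h_vc_v/6\le w_v$, so loops complete the length $t$. For a cycle request, Lemma 5.4 gives $\operatorname{lcm}(c_v,s_i)>w_v\ge h_vc_v/6$, so the link exists. If this least common multiple exceeds $\sigma$, apply Lemma 5.4(i). Otherwise apply Lemma 5.4(ii).

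*Case 4: the drifting vertices account for at least $x/8$ returns.* Then $\sum\kappa_v\ge x/16$, summing over drifting vertices. Fix such a vertex $v$. For $0\le j\le\kappa_v$, let $\alpha_j$ be the sum of three terms: the length up to the first visit to $v$, the deleted length $w_v$, and the length of the first $j$ remaining returns. Put $\beta_j=t-\alpha_j$.

Then $\alpha_j\in\Lambda(a,v)$, and $\beta_j$ is the length of a walk from $v$ to the other end. The $\alpha_j$ are distinct modulo $c_v$, and $\alpha_j-\alpha_{j'}\in\Lambda(v,v)$ for $j'\le j$.

We designate one potential exact station for $v$, with parameter $h_v$, and a set of *usable* indices.

- If $\kappa_v\le\sqrt{y_v}$, designate the first kind and use $1\le j\le\kappa_v$.
- Otherwise $c_v>\kappa_v>\sqrt{y_v}$. Designate the second kind and use $\kappa_v/4\le j\le3\kappa_v/4$. For these indices, $\alpha_j$ is deep and $\beta_j$ is deep in the reversed sense.

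In both situations the number $n_v$ of usable indices satisfies
$$\kappa_v/4\le n_v\le\kappa_v\le h_v.$$
If the designated station is created, the skeleton realizes every usable $\alpha_j$ exactly. For a plain request it also realizes $\beta_j$. A plain request therefore fails with probability at most $\exp(-\lambda\sum h_v/x)\le e^{-\lambda/16}$.

For a cycle request, the $\beta_j$ belonging to one vertex are distinct modulo $s_i$. Otherwise some $\alpha_{j'}+\beta_j<t$ would lie in the class of $t$. Let $Y$ count the pairs $(v,j)$ for which $j$ is usable, the designated station is created, and its table to $i$ includes the residue of $\beta_j$. If $Y>0$, the request is served by (4.1).

Each usable pair is counted with probability $(\lambda h_v/x)(1/h_v)=\lambda/x$. Hence $\mathbb EY\ge\lambda/64$. The indicators of pairs with different vertices are uncorrelated. Two distinct pairs with the same vertex are both counted with probability $\lambda/(xh_v)$. Therefore
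$$\operatorname{Var}Y\le\mathbb EY+\sum_v\frac{\lambda n_v^2}{xh_v}\le2\,\mathbb EY.$$
Chebyshev's inequality gives $\Pr(Y=0)\le128/\lambda$. Since $e^{-\lambda/16}\le128/\lambda$, this bound covers the earlier cases as well. $\square$

**5.2. Proof of the Size Bound.**

**Lemma 5.6.** *The expected length of the word is $O(mN)$.*

*Proof.* The number $M$ of main stations satisfies $\mathbb EM=O(m)$ and $\mathbb EM^2=O(m^2)$. It is independent of the creation of the other stations. Recording $M$ and the $s_i$ in unary takes $O(N)$ bits.

We now bound the expected cost at one scale. We will use
$$N^2/x\le mN/K,\qquad N^2/\sigma\le mNK^{-3/4},$$
and the fact that an entry of tolerance $\sigma$ takes $O(\log K)$ bits.

*Links between cycle stations.* By (4.2), these have $O(N^2/\sigma)$ entries in total. They cost $O(mNK^{-3/4}\log K)$ bits.

*Full tables of rounded stations.* For a pair $(v,h)$ put $u=hc_v/x$. An entry of tolerance $hc_v/12$ takes $O(\log(2/u))$ bits. The expected cost of the full tables for this pair is thus $O(\lambda m\,u\log(2/u))$. This also covers recording $c_v$ in unary, and recording $h$ by its number of doublings below the largest allowed value.

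For fixed $v$, the values of $u$ form a geometric progression bounded by $O(K^{-1/4})$. So
$$\sum_h u\log(2/u)=O(K^{-1/4}\log K).\tag{5.2}$$
Summing over $v$ gives $O(\lambda mNK^{-1/4}\log K)$.

*Links of rounded stations.* Fix $v$ and $i$, and put $f=\operatorname{lcm}(c_v,s_i)$. If $f>\sigma$, then (4.2) and (5.2) bound the expected cost by
$$O\Big(\frac{\lambda s_i}{\sigma}\sum_h u\log(2/u)\Big)=O(\lambda s_i/\sigma).$$
If $f\le\sigma$, the tolerance is $\sigma$, and only powers of two with $hc_v<6f$ contribute. The expected cost is
$$O\Big(\sum_{h:\,hc_v<6f}\frac{\lambda h}{x}\cdot\frac{c_vs_i}{f}\log K\Big)=O\Big(\frac{\lambda s_i}{x}\log K\Big).$$
Summing over $v$ and $i$ gives $O(\lambda mNK^{-3/4})$.

*Exact stations.* The tables between the main stations and a station of the first kind have expected cost
$$O\Big(\frac{\lambda\sqrt{y_v}}{x}\,mc_v\log y_v\Big)=O(\lambda m\,y_v^{-1/2}\log y_v).$$
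For the second kind, Lemma 4.1 gives
$$O\Big(\frac{\lambda y_v}{x}\,mc_vy_v^{-1/6}\log y_v\Big)=O(\lambda m\,y_v^{-1/6}\log y_v).$$
These bounds also cover the $O(\log c_v)$ bits that record $c_v$ and the kind, because $c_vy_v^{-1/6}\ge c_v^{2/3}$ for the second kind. Since $y_v\ge K^{1/2}$, the total over $v$ is $O(\lambda mNK^{-1/12}\log K)$.

Each potential exact station contributes $O((\lambda h/x)(N/h))$ expected entries in its tables to and from cycle stations. Together these cost $O(\lambda mNK^{-1}\log K)$ bits. The affine map takes $O(\log^2N)$ bits.

*Exceptions.* There are at most $M^2(x+1)$ active plain requests at this scale, and at most $2MN$ active cycle requests. For $K>K_0$, Lemma 5.5 bounds the expected number of exceptions by
$$O\big(mNKe^{-\lambda/16}+mN/\lambda\big)=O(mN/\lambda).$$
The same bound holds for $K=K_0$, since $K_0$ is an absolute constant.

A plain exception is identified by two main stations and a length. A cycle exception is identified by a direction, a main station, a cycle and a residue. Apply (4.3) with $J=K^2$, and then write the table entries of the cycle exceptions. The expected cost is $O(1+mN/K+mN\lambda^{-1}\log K)$.

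Altogether one scale costs $O(mNK^{-1/24}\log K+\log^2N)$ bits in expectation. As $K$ runs through powers of two, the sum is $O(mN+\log^3N)=O(mN)$. $\square$

**5.3. Proof of Theorem 5.1.** We return to the notation of the theorem.

For (a), list the lags of $\mathcal G_W$ individually and apply Lemma 3.1 repeatedly, with $P=N$. By (3.1), every order gives $Mar(\mathcal G_W,I)$.

For (b), apply Section 4 to the digraph of Lemma 2.1. It has at most $3N$ vertices, and we take the $3m$ vertices $A^d,A^b,(A,0)$ as terminals. Each step of the construction involves polynomially many searches over walks of polynomially bounded length, so it runs in expected polynomial time. By Lemma 5.6 and Markov's inequality, the word has $O(mN)$ bits with probability at least $1/2$. Repeat until this happens. Then append $m^2\le mN$ bits recording which sets $b^I_{AB}$ contain $0$.

The decoder rebuilds the skeleton and applies Lemma 2.2. By Lemmas 5.3 and 2.1, it obtains all positive lags exactly. The negative lags follow from $b^I_{BA}=-b^I_{AB}$. The steps of these lists are polynomially bounded, so Lemma 3.1 performs any further removals in polynomial time.

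For (c), write $I=\{H_1,\dots,H_n\}$ and fix $A\notin I$. Give every edge of the chain $A\to H_1\to\dots\to H_n$ the single lag $\ell$, and include no other edges into $I$. For every $X\in W$ and $B\notin I$, choose $d_{XB}\subseteq\{1,\dots,\ell\}$ freely. There are $2^{mN}$ choices.

For an observed node $A'\ne A$ we have $d^I_{A'B}=d_{A'B}$, while
$$d^I_{AB}=d_{AB}\cup\bigcup_{j=1}^n\big(\{j\ell\}\oplus d_{H_jB}\big).$$
The sets in this union occupy disjoint intervals. Every choice can therefore be read off from the observed graph, so the $2^{mN}$ observed graphs are distinct. $\square$

The constant $C$ given by this proof is large, and we have not optimized it. The encoder consults the full graph, whereas decoding and sequential removal do not. The lists used as working storage have polynomial size, and it is the encoded word that attains the optimal bound.
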